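# Optimal tracking accuracy of real-time economic dispatch under drift: an exact-order law for smooth identifiable plants, with application to district heating

Claude

*Autonomous unpublished manuscript*

## Abstract

District heating systems (DHSs) must follow an optimal operating point that moves with demand, mass flows and heat losses. In a lossless network, the optimality conditions can be written in measured variables and embedded in the controller. In general they cannot, and the plant must be learned while it drifts. This paper determines, up to constant factors, the smallest tracking error that a causal, possibly randomized controller can guarantee.

The result covers every known finite-dimensional family of plants that has smooth fading memory, is identifiable from its steady state and small-signal response, and has a smooth nonconstant optimal input strictly inside the input limits. The parameters drift by at most $\nu$ per step, and exogenous measurement errors are bounded by a small $\sigma$, with $\sigma^3\le\nu\le\sigma$. The optimal error is given by an explicit formula in two steady-state Jacobians, and a certainty-equivalent controller with random probing attains it.

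For $\nu=\sigma$, an error of order $\sigma$ is possible exactly when the optimality conditions can be embedded to first order with bounded gain. The error is never worse than order $\sigma^{3/5}$, and every rational exponent between $3/5$ and $1$ occurs. For controllable DHSs with at least two producers and generic temperature weights, one drifting loss coefficient at a load raises the optimal error from order $\sigma$ to order $(\nu\sigma^2)^{1/5}$.

**Highlights**

- The optimal tracking error of each smooth identifiable plant family is found up to constants.
- Two steady-state Jacobians determine this error, even where they lose rank.
- An order-optimal controller is given that does not wait for steady state.
- First-order embedding is necessary and sufficient for an error linear in drift and noise.
- Drifting load-side heat losses generically rule out embedding in multi-producer DHSs.

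**Keywords:** District heating systems; Economic dispatch; Feedback optimization; Online data-driven control; Fundamental limits

## 1. Introduction

A district heating system (DHS) has to share its load economically among producers while keeping temperatures near their references. The best allocation depends on demand, mass flows and heat losses, all of which are uncertain and change during operation.

Yi and Lestas [1] address this problem in two steps. They embed the optimality conditions of a lossless network in its dynamics, and they learn the feedback gain from closed-loop data. Their guarantees concern a fixed network, and time-varying mismatch is examined by simulation. This leaves a basic question: how accurately can any controller dispatch a given plant that keeps changing? The answer decides when embedding is enough and how much accuracy is lost when it is not.

### 1.1. Embedded optimality conditions and feedback optimization

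Self-optimizing control regulates combinations of measurements whose optimal values are insensitive to disturbances [2]. The null-space method constructs such combinations from steady-state sensitivities [3]. Optimal steady-state control reduces optimization to stabilization through an optimality model [4], and feedback optimization uses a model of the input–output sensitivity [5]. These works give sufficient conditions for optimal operation. Necessary and sufficient conditions for exact tracking are available when disturbances come from a known exosystem [6], which excludes arbitrary drift.

### 1.2. Online learning under drift

Unknown sensitivities can be estimated by probing [7, 8], and model parameters can be fitted to both outputs and gradients [9]. Random perturbations allow a moving minimum to be tracked under bounded noise [10]. Minimax rates are known for nonstationary bandit optimization [11, 12] and for the nonstationary linear quadratic regulator (LQR) [13]. These rates are worst cases over unstructured classes. They do not say what is achievable for a particular plant with its own conservation laws and sensors.

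### 1.3. Plant-dependent limits for constant parameters

The closest results concern constant parameters. Parameter directions that are invisible under optimal operation force exploration [14]. Liu [15] shows that the local minimax regret of structured adaptive LQR is logarithmic or of square-root order, according to whether such directions change the optimal gain. Rational regret exponents for partially observed linear quadratic problems appear in [16]. The hidden directions used below are the steady-state analogue of this idea. The present paper treats drifting parameters and nonlinear dynamics, and it obtains the optimal order globally, without rank or analyticity conditions on the sensitivities.

### 1.4. Contributions and paper organization

Under the smoothness, interior-optimum and identifiability assumptions of Section 3, and for small $\sigma$ with $\sigma^3\le\nu\le\sigma$, the paper makes three contributions.

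- **An exact-order law for the tracking error.** The optimal error has the order of an explicit quantity $\Omega(\nu,\sigma)$ (Theorem 1). The lower bound applies to all causal controllers, and Algorithm 1 matches it without logarithmic factors.
- **A converse to the embedding principle.** An error of order $\sigma$ at $\nu=\sigma$ is equivalent to a first-order embedding condition. It forces exact local embeddings to exist on an open dense set of parameters. The worst order is also characterized, and the intermediate orders are exhibited (Theorem 2).
- **Consequences for district heating.** For controllable networks with measured temperatures, unknown drifting flows and loads leave the error at order $\sigma$. With several producers and generic weights, drifting load-side losses raise it to $(\nu\sigma^2)^{1/5}$ (Theorem 3).

Section 2 gives the DHS model and Section 3 the general formulation. Section 4 contains the controller and the main results, and Section 5 applies them to DHSs. Section 6 concludes. Proofs are in the appendices.

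## 2. District heating system model

### 2.1. Temperature dynamics with heat losses

We use the network model of [1] with a loss term added:

$$
T_{t+1}=T_t+\tau V^{-1}\big[-A_h(q)T_t-\Lambda(T_t-T_a\mathbf 1)+B_Gh_t-B_Ld\big]. \tag{1}
$$

Here $T_t\in\mathbb R^{n_T}$ collects temperature deviations, $h_t\in\mathbb R^m$ is the heat generation, and $d$ is the demand. The positive diagonal matrix $V$ contains the volumes, $\tau$ is the sampling interval, and $T_a$ is the ambient temperature. The matrices $B_G$ and $B_L$ select the producer and load coordinates, and $\Lambda=\operatorname{diag}(\lambda_j)\succeq0$ contains the loss coefficients.

The network is connected and its mass flows $q$ are positive and balanced. The Kirchhoff matrix $A_h(q)$ is then irreducible and linear in $q$, and its nonzero off-diagonal entries are the negatives of the flows. It satisfies $A_h\mathbf 1=A_h^\top\mathbf 1=0$, and $A_h+A_h^\top\succeq0$ has kernel $\operatorname{span}\{\mathbf 1\}$.

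The producers use a fixed local feedback $h_t=u_t-k_PB_G^\top T_t$ with $k_P>0$. The dispatch command is $u_t$.

### 2.2. Steady-state optimization

Let $F_i>0$ be the generation cost coefficients, and let $f>0$ be the vector of temperature weights. The desired operating point solves

$$
\min_{h,T}\ \tfrac12\sum_iF_ih_i^2
\quad\text{s.t.}\quad
(A_h+\Lambda)T=T_a\Lambda\mathbf 1+B_Gh-B_Ld,\qquad f^\top T=0. \tag{2}
$$

For $\Lambda=0$, this gives the solution of problems E1–E2 in [1].

The matrix obtained by appending the row $f^\top$ to $A_h+\Lambda$ has full column rank. Its left null space is therefore a line that depends smoothly on $(q,\Lambda)$. This line is spanned by $(\pi,-\ell)$, where

$$
\pi^\top(A_h+\Lambda)=\ell f^\top,\qquad \pi>0,\qquad \pi^\top\mathbf 1=n_T. \tag{3}
$$

Indeed, $(\pi,\ell)=(\mathbf 1,0)$ if $\Lambda=0$. Otherwise $A_h+\Lambda$ is an irreducible nonsingular M-matrix, and its inverse is positive.

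The constraints in (2) thus determine $T$ and impose the single equation $\pi^\top(T_a\Lambda\mathbf 1+B_Gh-B_Ld)=0$ on $h$. The optimizer $(h^\star,T^\star)$ is unique and smooth in $(q,\Lambda,d)$, and for a scalar $\mu$ it satisfies

$$
F_ih_i^\star=\mu\pi_i\quad\text{for every producer } i. \tag{4}
$$

The optimal command is $u^\star=h^\star+k_PB_G^\top T^\star$. Without losses, (4) equalizes marginal costs and contains no network parameter, which is what makes the embedding in [1] possible. With losses, it contains the unknown factors $\pi_i$.

## 3. Control-oriented formulation under drift

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Positive constants $c,C$ may change between occurrences. They depend on the plant family and its target, but not on $\nu$, $\sigma$, time or the scenario. The notation $x\asymp y$ means $cy\le x\le Cy$.

### 3.1. Plant and target

The input set $U\subset\mathbb R^m$ and the finite-dimensional parameter set $\Theta$ are compact and convex, with nonempty interiors. Write $\mathbf u_t=(u_{t-1},u_{t-2},\dots)$ and $\boldsymbol\theta_t=(\theta_{t-1},\theta_{t-2},\dots)$. The measurement is

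$$
y_t=Y(\mathbf u_t,\boldsymbol\theta_t)+n_t\in\mathbb R^p. \tag{5}
$$

A vector used in place of a history denotes the constant history. For $\mathbf z=(z_1,z_2,\dots)$, put $|\mathbf z|_\gamma=\sup_{j\ge1}\gamma^j\|z_j\|$.

**Assumption 1 (Smooth fading memory).** The map $Y$ is $C^3$ on an $\ell^\infty$-neighborhood of the histories with values in $U\times\Theta$. For some $\gamma\in(0,1)$, its derivatives at these histories satisfy

$$
\|D^kY[\mathbf z^1,\dots,\mathbf z^k]\|\le C\prod_{l=1}^k|\mathbf z^l|_\gamma,\qquad k=1,2,3.
$$

This is a stability assumption on the plant together with its local loops. It allows nonlinear dynamics, delays and partial measurements.

**Assumption 2 (Smooth interior optimum).** The optimal input $u^\star(\theta)$ is $C^3$ near $\Theta$, is not constant on $\Theta$, and lies in the interior of $U$ for all $\theta\in\Theta$.

The optimization problem enters only through $u^\star$, so it need not be convex.

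Let $g(u,\theta)=Y(u,\theta)$ be the steady-state output. Let $G_j(u,\theta)$ be the derivative of $Y$ with respect to the input at lag $j$, evaluated at the same constant history.

**Assumption 3 (Identifiability).** For some integer $H$, the matrix $G=[G_1\ \cdots\ G_H]$ satisfies

$$
\|g(u,\theta)-g(u,\theta')\|+\|G(u,\theta)-G(u,\theta')\|\ge c\|\theta-\theta'\|
$$

for all $u\in U$ and $\theta,\theta'\in\Theta$.

Thus a small-signal experiment could identify a frozen plant. No excitation is assumed of the closed loop.

### 3.2. Scenarios and tracking error

A *scenario* is a deterministic sequence $(\theta_t,n_t)_{t\ge0}$ with

$$
\theta_t\in\Theta,\qquad \|\theta_{t+1}-\theta_t\|\le\nu,\qquad \|n_t\|\le\sigma .
$$

Scenarios are otherwise arbitrary, but they do not react to the controller's random choices. The plant starts at rest: for $t<0$, we have $\theta_t=\theta_0$ and $u_t=v_1$, where $v_1$ is a fixed known point of $u^\star(\Theta)$.

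A *controller* chooses $u_t\in U$ measurably from $y_0,\dots,y_t$ and a random seed. It may use $Y$, $u^\star$, $\Theta$, $\nu$ and $\sigma$, but it does not know the scenario. The optimal ultimate and time-averaged errors are

$$
\mathcal E^\star=\inf_{\text{controllers}}\ \limsup_{t\to\infty}\ \sup_{\text{scenarios}}\Big(\mathbb E\|u_t-u^\star(\theta_t)\|^2\Big)^{1/2},
$$

$$
\mathcal E^\star_{\rm av}=\inf_{\text{controllers}}\ \limsup_{t_f\to\infty}\ \sup_{\text{scenarios}}\Big(\frac1{t_f}\sum_{t=0}^{t_f-1}\mathbb E\|u_t-u^\star(\theta_t)\|^2\Big)^{1/2}.
$$

They satisfy $\mathcal E^\star_{\rm av}\le\mathcal E^\star$.

### 3.3. Steady-state sensitivities

Define

$$
S(\theta)=\partial_\theta g(u,\theta)\big|_{u=u^\star(\theta)},\qquad K(\theta)=Du^\star(\theta).
$$

To first order, a parameter change $w$ moves the measurements by $Sw$ and the optimal input by $Kw$. Set

$$
\boxed{\ \Omega(\nu,\sigma)=\max\Big\{\|K(\theta)w\|:\ \theta\pm w\in\Theta,\ \ \|S(\theta)w\|\le\sigma,\ \ \|w\|^3\|K(\theta)w\|^2\le\nu\sigma^2\Big\}.\ } \tag{6}
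$$

The constraint on $Sw$ says that measurement errors can mask the change at the optimum. The last constraint says that the change, which takes $\|w\|/\nu$ steps, is complete before probing of size $\|Kw\|$ can detect it. In this sense $\Omega$ is a closed-loop counterpart of the moduli of continuity used in statistics [17].

**Lemma 1.** Let Assumptions 1–2 hold.

(i) If $\sigma$ is small and $\sigma^3\le\nu\le\sigma$, then $c\sigma\le\Omega\le C(\nu\sigma^2)^{1/5}$.

(ii) If $\theta\pm w\in\Theta$, $u^\pm=u^\star(\theta\pm w)$ and $v\in U$, then

$$
\|u^+-u^--2K(\theta)w\|\le C\|w\|^3, \tag{7}
$$

$$
\|g(v,\theta+w)-g(v,\theta-w)-2S(\theta)w\|\le C\|w\|^3+C\|w\|\big(\|v-u^-\|+\|u^+-u^-\|\big). \tag{8}
$$

Appendix A contains the proof.

## 4. Order-optimal data-driven dispatch

### 4.1. Controller design

The controller fits the parameter to two kinds of data. The latest output is accurate and current, but may not determine the parameter. The response to probing supplies the missing information, but must be averaged over a window. The probing signs serve as instrumental variables, following the principle in [10] that randomization averages out arbitrary exogenous errors.

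Put $L=1+10H\max_\Theta\|K\|$ and

$$
a=2\Omega+L\sigma,\qquad b=(\nu\sigma^2/a^2)^{1/3},\qquad N=\lceil b/\nu\rceil,\qquad \beta=L\nu. \tag{9}
$$

These are the probing amplitude, the parameter resolution, the window length and the rate limit. For $k\ge0$, define the residual of the frozen model $\theta$ by

$$
r_k(\theta)=y_{kH}-Y(\mathbf u_{kH},\theta).
$$

**Algorithm 1 (Certainty-equivalent dispatch with random probing).** For $k=1,2,\dots$:

1. For $(k-1)H\le t<kH$, apply $u_t=v_k+a\xi_t$, where the $\xi_t$ are independent and uniform on $\{-1,1\}^m$.
2. Stack $\zeta_k=(\xi_{kH-1},\dots,\xi_{kH-H})$ and observe $y_{kH}$. If $k<N$, set $v_{k+1}=v_k$ and skip the remaining steps.
3. Form
$$
Z_k(\theta)=\frac1{aN}\sum_{i=k-N+1}^k\big(r_i(\theta)-r_{i-1}(\theta)\big)\zeta_i^\top
$$
and choose, measurably,
$$
\hat\theta_k\in\arg\min_{\theta\in\Theta}\ \frac{\|r_k(\theta)\|}{\sigma}+\frac{\|Z_k(\theta)\|}{b}. \tag{10}
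$$
4. Obtain $v_{k+1}$ by moving from $v_k$ toward $u^\star(\hat\theta_k)$ by the distance $\min\{\beta,\|u^\star(\hat\theta_k)-v_k\|\}$.

Every $v_k$ lies in the convex hull of $u^\star(\Theta)$, so the inputs belong to $U$ when $\sigma$ is small. The block length $H$ is fixed, and the controller does not wait for transients to decay.

### 4.2. The optimal tracking error

**Theorem 1.** Under Assumptions 1–3, there are $c,C,\sigma_0>0$ such that, whenever $0<\sigma\le\sigma_0$ and $\sigma^3\le\nu\le\sigma$,

$$
c\,\Omega(\nu,\sigma)\ \le\ \mathcal E^\star_{\rm av}\ \le\ \mathcal E^\star\ \le\ C\,\Omega(\nu,\sigma).
$$

Algorithm 1 attains the upper bound. The lower bound needs only Assumptions 1–2.

The upper and lower bounds are proved in Appendices B and C.

Only first derivatives appear in (6), even where $S$ loses rank. The reason is that probing at the size of the measurement error already locates the parameter to within $O(\nu^{1/3})$. When two remaining candidates are compared about their midpoint, the quadratic terms cancel. The cubic terms are $O(\nu)$, which is within the order of the measurement error. Curvature and transient dynamics therefore affect only the constants.

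**Remark 1.** The upper bound persists if the plant is driven by exogenous parameters in $\Theta$ that fluctuate arbitrarily within distance $\sigma$ of $\theta_t$. The proof uses the driving parameters only through (B.2), which remains valid. This covers bounded fast demand fluctuations. For $\nu<\sigma^3$, monotonicity in $\nu$ and Lemma 1(i) give $\mathcal E^\star\le C\sigma$.

### 4.3. When optimality conditions can be embedded

**Definition 1.** An *embedding* on $\Theta'\subseteq\Theta$ is a $C^1$ map $e(u,y)\in\mathbb R^m$, defined near the optimal input–output pairs and independent of $\theta$, with the following property. For each $\theta\in\Theta'$, the map $u\mapsto e(u,g(u,\theta))$ vanishes at $u^\star(\theta)$ and has a nonsingular Jacobian there.

A *hidden direction* is a vector $w$ with $S(\theta)w=0$ and $K(\theta)w\ne0$ for some $\theta\in\Theta$.

**Theorem 2.** Let Assumptions 1–3 hold, with $(\nu,\sigma)$ in the range of Theorem 1.

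(a) *Best order.* We have $\mathcal E^\star=O(\sigma)$ along $\nu=\sigma\to0$ if and only if, for some $L_0$,

$$
\|K(\theta)w\|\le L_0\|S(\theta)w\|\qquad\text{for all }\theta\in\Theta\text{ and all }w. \tag{11}
$$

In that case $\mathcal E^\star\asymp\sigma$ throughout the range. An embedding on $\Theta$ implies (11). Conversely, (11) implies that every point of an open dense subset of $\Theta$ has a neighborhood on which an embedding exists.

(b) *Worst order.* If there is a hidden direction, then $\mathcal E^\star\asymp(\nu\sigma^2)^{1/5}$. Otherwise $\mathcal E^\star=o(\sigma^{3/5})$ along $\nu=\sigma\to0$.

(c) *Intermediate orders.* Let $r\in(0,1)$. If $\|K(\theta)w\|\le L_0\|S(\theta)w\|^r$ for all $\theta\in\Theta$ and all unit vectors $w$, then

$$
\mathcal E^\star\le C\big(\nu^{1-r}\sigma^{2+r}\big)^{1/(5-2r)}. \tag{12}
$$

For every rational $r\in(0,1)$, some scalar polynomial plant has exactly this order. At $\nu=\sigma$, the order is $\sigma^{3/(5-2r)}$.

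See Appendix D for the proof.

Condition (11) is equivalent to $K=\Gamma S$ for a bounded matrix function $\Gamma(\theta)$. It says that the error $u-u^\star(\theta)-\Gamma(\theta)(y-g(u,\theta))$, built from a model $\theta$, gives the displacement from the true optimum to first order. The fifth-root scaling in (b) agrees with the worst-case scaling for drifting LQR in [13]. Part (b) identifies exactly which plant families incur it.

## 5. Application to district heating systems

Consider (1) with all temperatures measured, so that $y_t=T_t+n_t$. The parameter $\theta$ has three parts, which range over a product set:

- The loads range over a box of positive vectors with nonempty interior.
- The flows are either fixed and known, or range over a compact convex set of positive balanced flows, in coordinates on its affine hull.
- The losses satisfy $\lambda_j\in[0,\bar\lambda]$, with $\bar\lambda>0$, for $j$ in a set $\mathcal J$. They are zero elsewhere.

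Let $U$ contain $u^\star(\Theta)$ in its interior.

Given two producer coordinates, labeled $1$ and $2$, and a load coordinate $j$, let $z$ be the unique solution of

$$
A_h(q)z=\mathbf e_1-\mathbf e_2,\qquad z_j=0, \tag{13}
$$

where $\mathbf e_i$ denotes a coordinate vector. Since $z\ne0$, the condition $f^\top z\ne0$ excludes only a hyperplane of temperature weights.

**Theorem 3.** Fix a sufficiently small $\tau$. Suppose that $(V^{-1}(A_h+\Lambda),V^{-1}B_G)$ is controllable for every $\theta\in\Theta$. Then Assumptions 1–3 hold, and the following statements hold for small $\sigma$ and $\sigma^3\le\nu\le\sigma$.

(a) If $\mathcal J=\varnothing$, then $\mathcal E^\star\asymp\sigma$, even with unknown drifting flows.

(b) If the flows are known, $\mathcal J$ contains no load, and $T_j^\star\ne T_a$ on $\Theta$ for all $j\in\mathcal J$, then $\mathcal E^\star\asymp\sigma$.

(c) If $m\ge2$, $\mathcal J$ contains a load $j$, and $f^\top z\ne0$ for some admissible flow, then $\mathcal E^\star\asymp(\nu\sigma^2)^{1/5}$.

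The lower bounds also hold for $\mathcal E^\star_{\rm av}$ and do not require controllability.

Appendix E gives the proof. Controllability is also assumed in [1], for a fixed network.

The same orders hold for the physical error in $(h,T)$. In one direction, $T_t-T^\star(\theta_t)$ is bounded by an exponentially weighted sum of past command errors plus $C\nu$. In the other, $u-u^\star=(h-h^\star)+k_PB_G^\top(T-T^\star)$.

In case (c), a rise in loss at the load can be offset by a fall in its demand. All steady-state temperatures then stay the same, while the relative cost of supplying heat from different producers changes. Only a departure from the current dispatch reveals the change.

## 6. Conclusion

For smooth identifiable plants with fading memory and an interior optimum, formula (6) gives the optimal tracking error up to constants when $\sigma$ is small and $\sigma^3\le\nu\le\sigma$. Embedded optimality conditions give the best order, hidden directions give the worst, and degenerate sensitivities give the orders between them. Both extremes occur in district heating.

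The constants depend on the plant family. The controller needs that family and the bounds $\nu,\sigma$, and problem (10) may be nonconvex. Active capacity limits, the regime $\nu>\sigma$, and the exact order under purely white measurement noise are not covered.

## Appendix A. Proof of Lemma 1

(i) A feasible pair in (6) satisfies $\|Kw\|^5\le C\|w\|^3\|Kw\|^2\le C\nu\sigma^2$, which gives the upper bound. Since $u^\star$ is nonconstant, there are an interior $\theta$ and a unit vector $w_0$ with $K(\theta)w_0\ne0$. For small $c$, the vector $c\sigma w_0$ is feasible because $\sigma^5\le\nu\sigma^2$. This gives the lower bound.

(ii) Taylor expansion about $\theta$ gives (7), together with

$$
\|u^\star(\theta)-\tfrac12(u^++u^-)\|\le C\|w\|^2,
$$

$$
g(v,\theta+w)-g(v,\theta-w)=2\partial_\theta g(v,\theta)w+O(\|w\|^3).
$$

Moreover,

$$
\|\partial_\theta g(v,\theta)-S(\theta)\|\le C\|v-u^\star(\theta)\|\le C\big(\|v-u^-\|+\|u^+-u^-\|+\|w\|^2\big).
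$$

Combining these estimates gives (8). ∎

## Appendix B. Proof of the upper bound in Theorem 1

Take $\sigma$ small. Lemma 1(i) gives $\Omega<a\le C\Omega$ and $a^5\le C\nu\sigma^2$. Together with $a^2b^3=\nu\sigma^2$, this yields

$$
\begin{gathered}
\beta\le a,\qquad \sigma\le a\le Cb,\qquad b^3\le\sigma,\qquad ab\le\sigma a^{1/3},\\
N\ge a^{-2/3},\qquad b\le N\nu\le2b,\qquad abN\ge\sigma\sqrt N .
\end{gathered} \tag{B.1}
$$

In particular, $a,b\to0$ as $\sigma\to0$.

Fix a scenario, and let $\mathcal F_i$ be generated by $\zeta_1,\dots,\zeta_i$. Then $v_i$ is $\mathcal F_{i-1}$-measurable. For $k\ge N$, write $\theta^\circ=\theta_{kH}$, and let $i$ range over $k-N+1,\dots,k$. By the rate limit, both $\mathbf u_{iH}$ and $\mathbf u_{(i-1)H}$ are within $Ca$ of $v_i$ and within $Cb$ of $v_k$, in the norm $|\cdot|_\gamma$. The parameter histories satisfy

$$
|\boldsymbol\theta_{iH}-\theta^\circ|_\gamma\le Cb,\qquad
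|\boldsymbol\theta_{iH}-\boldsymbol\theta_{(i-1)H}|_\gamma\le C\sigma,\qquad
|\boldsymbol\theta_{kH}-\theta^\circ|_\gamma\le C\sigma. \tag{B.2}
$$

The first bound also holds for $i=k-N$.

**Step 1: The true parameter fits the data.** By (B.2), $\|r_k(\theta^\circ)\|\le C\sigma$. By Assumption 1, the map $\mathbf u\mapsto Y(\mathbf u,\boldsymbol\theta_{iH})-Y(\mathbf u,\theta^\circ)$ is $Cb$-Lipschitz, and the same holds with $i-1$ in place of $i$. Replacing both input histories by $v_i$ gives

$$
r_i(\theta^\circ)-r_{i-1}(\theta^\circ)=\chi_i+O(ab),
$$

where

$$
\chi_i=n_{iH}-n_{(i-1)H}+Y(v_i,\boldsymbol\theta_{iH})-Y(v_i,\boldsymbol\theta_{(i-1)H}).
$$

The vector $\chi_i$ is $\mathcal F_{i-1}$-measurable, does not depend on $k$, and has norm at most $C\sigma$. The objective in (10), evaluated at $\theta^\circ$, is therefore at most

$$
\Xi_k:=C_0\Big(1+\frac1{abN}\Big\|\sum_i\chi_i\zeta_i^\top\Big\|\Big)
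$$

for a constant $C_0\ge1$.

The terms $\chi_i\zeta_i^\top$ are martingale differences. Let $I$ be a set of at most $N$ consecutive indices $k\ge N$. For $k\in I$, each window sum is a difference of two values of one martingale with at most $2N$ increments. The maximal Azuma–Hoeffding inequality, applied entrywise, and (B.1) give

$$
\mathbb P\Big(\max_{k\in I}\Xi_k>x\Big)\le Ce^{-cx^2}\qquad(x>0). \tag{B.3}
$$

**Step 2: Accuracy of the fitted parameter.** For any $\theta\in\Theta$, put

$$
\Delta=\|\theta-\theta^\circ\|,\qquad \Psi(\mathbf u)=Y(\mathbf u,\theta^\circ)-Y(\mathbf u,\theta).
$$

Then $r_i(\theta)-r_i(\theta^\circ)=\Psi(\mathbf u_{iH})$. The first two derivatives of $\Psi$ are bounded by $C\Delta$ with respect to $|\cdot|_\gamma$. Expanding about the constant history $v_k$ gives

$$
\Psi(\mathbf u_{iH})-\Psi(\mathbf u_{(i-1)H})=\sum_{j\ge1}\Psi_j\,(u_{iH-j}-u_{(i-1)H-j})+O(\Delta ab),
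$$

where $\Psi_j=G_j(v_k,\theta^\circ)-G_j(v_k,\theta)$ and $\|\Psi_j\|\le C\Delta\gamma^j$. Hence

$$
Z_k(\theta)-Z_k(\theta^\circ)=\sum_{j\ge1}\Psi_jM_{kj}+O(\Delta b),\qquad
M_{kj}=\frac1N\sum_i\frac{u_{iH-j}-u_{(i-1)H-j}}{a}\,\zeta_i^\top .
$$

The summands in $M_{kj}$ are bounded uniformly in $j$. Their conditional mean given $\mathcal F_{i-1}$ is $I_j$, defined as the $j$th block row of the $mH\times mH$ identity for $j\le H$ and as zero for $j>H$. Put $R_k=\sum_j\gamma^j\|M_{kj}-I_j\|$. Simultaneously for all $\theta\in\Theta$,

$$
\begin{aligned}
Z_k(\theta)-Z_k(\theta^\circ)&=G(v_k,\theta^\circ)-G(v_k,\theta)+O\big(\Delta(R_k+b)\big),\\
r_k(\theta)-r_k(\theta^\circ)&=g(v_k,\theta^\circ)-g(v_k,\theta)+O(\Delta a).
\end{aligned} \tag{B.4}
$$

For each fixed $c_0>0$,

$$
\mathbb P(R_k>c_0)\le Ce^{-cN}. \tag{B.5}
$$

To see this, truncate the series defining $R_k$ where its deterministic tail bound falls below $c_0/2$. Then apply Azuma–Hoeffding to the finitely many remaining terms.

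Both $\hat\theta_k$ and $\theta^\circ$ have objective at most $\Xi_k$. At $\theta=\hat\theta_k$, the left sides of (B.4) thus have norms at most $2b\Xi_k$ and $2\sigma\Xi_k$. Choose $c_0$ and $\sigma$ small enough that the remainders can be absorbed into the right side of Assumption 3. On $\{R_k\le c_0\}$, we obtain

$$
\|\hat\theta_k-\theta^\circ\|\le Cb\,\Xi_k,\qquad
\|g(v_k,\hat\theta_k)-g(v_k,\theta^\circ)\|\le C\sigma\,\Xi_k. \tag{B.6}
$$

The second bound follows from the first, (B.4) and $ab\le\sigma$.

**Step 3: Accuracy of the fitted optimum.** We first note that

$$
\theta\pm w\in\Theta,\quad \|S(\theta)w\|\le\sigma,\quad \|w\|\le b
\quad\Longrightarrow\quad \|K(\theta)w\|\le a. \tag{B.7}
$$

Otherwise, shrink $w$ until $\|Kw\|=a$. The result is feasible in (6), which contradicts $a>\Omega$.

Define

$$
D_k=\|v_k-u^\star(\theta^\circ)\|,\qquad E_k=\|u^\star(\hat\theta_k)-u^\star(\theta^\circ)\|,
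$$

and take $\theta=(\hat\theta_k+\theta^\circ)/2$ and $w=(\hat\theta_k-\theta^\circ)/2$. On $\{R_k\le c_0\}$, equations (8), (B.1) and (B.6) show that $w/\kappa$ satisfies the hypotheses of (B.7), where

$$
\kappa=C\Big(\Xi_k^3+\Xi_k\,\frac b\sigma\,(D_k+E_k)\Big)\ge1 .
$$

By (7) and $ab\le\sigma a^{1/3}$,

$$
E_k\le2\kappa a+C\sigma\Xi_k^3\le Ca\,\Xi_k^3+Ca^{1/3}\,\Xi_k(D_k+E_k).
$$

If also $\Xi_k\le a^{-1/6}$ and $\sigma$ is small, this gives $E_k\le Ca\Xi_k^3+D_k/8$. Thus, on every outcome,

$$
E_k\le aW_k+D_k/8,\qquad
W_k=C\,\Xi_k^3+\frac{\operatorname{diam}U}{a}\,\mathbb 1\{R_k>c_0\ \text{or}\ \Xi_k>a^{-1/6}\}, \tag{B.8}
$$

where we take $C\ge1$ so that $W_k\ge1$.

By (B.3) and (B.5), the indicator is nonzero for some $k\in I$ with probability at most $CNe^{-cN}+Ce^{-ca^{-1/3}}\le Ca^4$. Hence

$$
\mathbb E\max_{k\in I}W_k^4\le C. \tag{B.9}
$$

**Step 4: Tracking.** The optimum moves by at most $\beta/10$ per block.

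Suppose that $D_k\ge8aW_k$. Then $E_k\le D_k/4$, so the distance from $v_k$ to $u^\star(\hat\theta_k)$ is at most $5D_k/4$. The update covers a fraction at least $4\beta/(5D_k)$ of that segment. By convexity of the norm, the distance to $u^\star(\theta^\circ)$ falls by at least $3\beta/5$.

If instead $D_k<8aW_k$, then $D_{k+1}\le D_k+1.1\beta\le10aW_k$. In both cases,

$$
D_{k+1}\le\max\{D_k-\beta/2,\ 10aW_k\}.
$$

Iterate this inequality and use $D_N\le\operatorname{diam}U$. For all $k$ beyond a time that does not depend on the scenario,

$$
D_{k+1}\le\max_{0\le j\le k-N}\big(10aW_{k-j}-j\beta/2\big).
$$

Group the indices by $lN\le j<(l+1)N$, and let $W^{(l)}$ be the largest $W_{k-j}$ in group $l$. Since $N\beta\ge b\ge ca$, equation (B.9) gives

$$
\mathbb E D_{k+1}^2\le a^2\sum_{l\ge0}\mathbb E\big(10W^{(l)}-cl\big)_+^2\le Ca^2\Big(1+\sum_{l\ge1}l^{-2}\Big)\le Ca^2.
$$

Here we used $(x-s)_+^2\le x^4/s^2$ for $s>0$. During block $k$, we have $\|u_t-u^\star(\theta_t)\|\le D_k+Ca$. Therefore $\mathcal E^\star\le Ca\le C\Omega$. ∎

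## Appendix C. Proof of the lower bound in Theorem 1

We use Assouad's method of repeated two-point tests [18]. As in [14], the information a controller collects is bounded by its own suboptimality. The following standard type of estimate permits bounded noise, and we include its proof.

**Lemma 2.** Let $P,Q$ be laws of a seed and observations $y_0,\dots,y_n$, with the same seed distribution and with conditional densities $p_t,q_t$ for $y_t$. Put $\delta_t=1-\int\sqrt{p_tq_t}$, which is a function of the past. If $\mathbb E_P\sum_t\delta_t\le1/512$, then $\operatorname{TV}(P,Q)\le1/2$.

*Proof.* Let $t_*$ be the first time at which $\sum_{s\le t}\delta_s>1/128$. The event $\{t_*=t\}$ is determined before $y_t$ is drawn. Let $Q'$ use $q_t$ for $t<t_*$ and $p_t$ afterward.

On every path, the product of the conditional affinities of $P$ and $Q'$ is at least $1-1/128$. Their joint affinity is an average of these products, so $\operatorname{TV}(P,Q')\le\sqrt{2/128}=1/8$.

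Markov's inequality gives $P(t_*\le n)\le1/4$. The laws $Q$ and $Q'$ agree on $\{t_*>n\}$, so $\operatorname{TV}(Q,Q')\le Q'(t_*\le n)\le3/8$. The triangle inequality completes the proof. ∎

**Step 1: Two nearly indistinguishable paths.** Let $(\theta,w_0)$ attain (6). Lemma 1(i) gives, for small $\sigma$,

$$
\|w_0\|^3\le C\sigma\le C\Omega,\qquad \|w_0\|\Omega\le(\nu\sigma^2\Omega)^{1/3}\le\sigma.
$$

For a small constant $\kappa\in(0,1)$, put $w=\kappa w_0$, $\varepsilon=\kappa\Omega$ and $u^\pm(s)=u^\star(\theta\pm sw)$ for $s\in[0,1]$. The constants $C$ below do not depend on $\kappa$. For sufficiently small $\kappa$, equation (7) gives

$$
\|u^+(1)-u^-(1)\|\ge\varepsilon,\qquad \|u^+(s)-u^-(s)\|\le3\varepsilon.
$$

Equation (8) then gives

$$
\|g(u^-(s),\theta+sw)-g(u^-(s),\theta-sw)\|\le2\kappa\sigma+C\kappa^2\sigma\le\sigma/4. \tag{C.1}
$$

In this appendix, let $N=\lceil C_1\|w\|/\nu\rceil$, where $C_1\ge1$ is fixed below independently of $\kappa$. Then

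$$
N\|w\|^2\varepsilon^2\le(\kappa^4+C_1\kappa^5)\sigma^2. \tag{C.2}
$$

**Step 2: A random scenario.** Divide time into blocks of length $3N$, and give block $j$ an independent fair sign $\omega_j$. At position $l\in\{0,\dots,3N-1\}$ of that block, set

$$
s_t=\min\{l/N,\ 1,\ 3-l/N\},\qquad \theta_t=\theta+\omega_js_tw.
$$

The parameter stays in $\Theta$ and moves by at most $\nu/C_1$ per step.

For $t$ in block $j$, let $\boldsymbol\theta_t^\pm$ be the parameter history with $\omega_j$ set to $\pm1$ and earlier signs unchanged. Let $\mathbf u_t^-$ be the history of optimal inputs along $\boldsymbol\theta_t^-$, and put

$$
o_t=Y(\mathbf u_t^-,\boldsymbol\theta_t^-)-Y(\mathbf u_t^-,\boldsymbol\theta_t^+).
$$

These histories are within $C\nu/C_1$ of the constant histories $u^-(s_t)$ and $\theta\pm s_tw$. By (C.1), a large enough $C_1$ ensures $\|o_t\|\le\sigma/2$.

Fix a smooth $\varphi\ge0$ supported in the ball of radius $1/2$, with $\int\varphi^2=1$. Let the $\eta_t$ be independent with density $\sigma^{-p}\varphi(\cdot/\sigma)^2$, and set

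$$
n_t=\eta_t+o_t\,\mathbb 1\{\omega_j=1\}.
$$

Every realization is an admissible scenario, and the construction is independent of the controller's seed.

**Step 3: Information is bounded by tracking error.** Fix a controller, a block $j$ and all other signs. Let $P_\pm$ be the law of the seed and the observations through the end of block $j$, given $\omega_j=\pm1$.

The conditional densities agree before block $j$. Within it, for the same past, they are translates of each other by

$$
\big[Y(\mathbf u_t,\boldsymbol\theta_t^+)-Y(\mathbf u_t,\boldsymbol\theta_t^-)\big]
-\big[Y(\mathbf u_t^-,\boldsymbol\theta_t^+)-Y(\mathbf u_t^-,\boldsymbol\theta_t^-)\big].
$$

By Assumption 1, this vector has norm at most $C\|w\|\,|\mathbf u_t-\mathbf u_t^-|_\gamma$. Since $\|\varphi(\cdot+x)-\varphi\|_{L^2}\le C\|x\|$,

$$
\delta_t\le C\sigma^{-2}\|w\|^2\,|\mathbf u_t-\mathbf u_t^-|_\gamma^2. \tag{C.3}
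$$

Under $P_-$, the difference $\mathbf u_t-\mathbf u_t^-$ is exactly the history of tracking errors.

Take $t_f\ge\varepsilon^{-2}$ to be a multiple of $3N$. Let $\bar E^2$ be the mean-square tracking error averaged over $0\le t<t_f$ and over the random scenario. Suppose that $\bar E\le\varepsilon$, since otherwise the desired bound already holds.

Use $|\mathbf z|_\gamma^2\le\sum_i\gamma^{2i}\|z_i\|^2$ in (C.3). The average of $\mathbb E_{P_-}\sum_t\delta_t$ over $j$ and the other signs is then at most

$$
C\sigma^{-2}\|w\|^2N\big(\bar E^2+1/t_f\big).
$$

By (C.2), this is at most $1/1024$ when $\kappa$ is small. Markov's inequality and Lemma 2 show that $\operatorname{TV}(P_-,P_+)\le1/2$ for at least half of the choices of block and other signs.

**Step 4: Conclusion.** For each such choice, there are at least $N$ times with $s_t=1$. At these times the two optimal inputs are at least $\varepsilon$ apart. Considering the event $\|u_t-u^-(1)\|\ge\varepsilon/2$ gives

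$$
\mathbb E_{P_-}\|u_t-u^-(1)\|^2+\mathbb E_{P_+}\|u_t-u^+(1)\|^2\ge\varepsilon^2/8 .
$$

Averaging over the sign, the times and the choices yields $\bar E^2\ge\varepsilon^2/96$. The supremum over scenarios is at least this average, and $t_f$ can be arbitrarily large. Hence $\mathcal E^\star_{\rm av}\ge\kappa\Omega/10$. ∎

## Appendix D. Proof of Theorem 2

By Theorem 1, it suffices to prove the statements about orders for $\Omega$.

**(a)** Condition (11) gives $\Omega\le L_0\sigma$, and Lemma 1(i) gives the matching lower bound.

Conversely, suppose that $\Omega(\sigma,\sigma)\le L_0\sigma$ for small $\sigma$. Fix an interior $\theta$ and any $w$ with $\|S(\theta)w\|\le1$. The pair $(\theta,\sigma w)$ is feasible for small $\sigma$, so $\|K(\theta)w\|\le L_0$. Homogeneity and continuity give (11) on $\Theta$.

Write $J=\partial_ug$ and $y^\star(\theta)=g(u^\star(\theta),\theta)$. If $e$ is an embedding on $\Theta$, differentiating $e(u^\star,y^\star)=0$ gives

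$$
K=-(\partial_ue+\partial_ye\,J)^{-1}\partial_ye\,S.
$$

The factor multiplying $S$ is bounded by compactness, which proves (11).

Now assume (11). The interior points near which $S$ has constant rank form an open dense set. Fix such a point $\theta_0$, and put $J_0=J(u^\star(\theta_0),\theta_0)$. The map $\psi=(u^\star,y^\star)$ has derivative $(K,JK+S)$, whose kernel is $\ker S$ by (11). By the constant rank theorem, $\psi$ maps a neighborhood of $\theta_0$ onto a submanifold $\mathcal M$.

The linear map $(u,y)\mapsto y-J_0u$ sends $D\psi(\theta_0)w$ to $S(\theta_0)w$. It is therefore injective on the tangent space of $\mathcal M$ at $\psi(\theta_0)$. Hence there is a $C^1$ function $\phi$ with $u=\phi(y-J_0u)$ on $\mathcal M$ near that point.

Set $e(u,y)=u-\phi(y-J_0u)$. The Jacobian in Definition 1 is $I-D\phi\,(J-J_0)$, which is nonsingular near $\theta_0$. So $e$ is a local embedding.

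**(b)** Let $w_0$ be a unit hidden direction at $\theta_0$. Since $\Theta$ is convex with nonempty interior, for small $s$ it contains a ball of radius $s$ whose center $\theta$ is within $Cs$ of $\theta_0$. Then $\|S(\theta)sw_0\|\le Cs^2$ and $\|K(\theta)sw_0\|\asymp s$. For small $c$, the choice $s=c(\nu\sigma^2)^{1/5}$ is feasible, because $s^2\le c^2\sigma^{6/5}$. With Lemma 1(i), this gives the stated order.

Conversely, suppose that $\Omega(\sigma,\sigma)\ge c\sigma^{3/5}$ along a sequence $\sigma\to0$. The maximizers satisfy $\|w\|\asymp\sigma^{3/5}$, by $\|Kw\|\le C\|w\|$ and the last constraint in (6). Thus $\|Sw\|/\|w\|\to0$ and $\|Kw\|/\|w\|\ge c$. A convergent subsequence of $(\theta,w/\|w\|)$ yields a hidden direction.

**(c)** A maximizer in (6) satisfies

$$
\Omega\le L_0\sigma^r\|w\|^{1-r}\le L_0\sigma^r(\nu\sigma^2/\Omega^2)^{(1-r)/3},
$$

which gives (12).

For $r=l/k$ with integers $0<l<k$, take $\Theta=[-1,1]$, $U=[-2,2]$ and $y_t=g(u_{t-1},\theta_{t-1})+n_t$, where

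$$
g(u,\theta)=\theta u-\frac{\theta^{l+2}}{l+2}+\frac{\theta^{k+1}}{k+1},\qquad u^\star(\theta)=\theta^{l+1}.
$$

Assumptions 1–3 hold, with $G_1=\theta$. Also $S=\theta^k$ and $K=(l+1)\theta^l$, so (12) applies.

Put $\varepsilon=(\nu^{1-r}\sigma^{2+r})^{1/(5-2r)}$ and $s=(\nu\sigma^2/\varepsilon^2)^{1/3}$. Then $\varepsilon=\sigma^rs^{1-r}$ and $\varepsilon\ge\sigma$, so $\sigma\le s\le\nu^{1/3}$. For small $c$, the pair $\theta=\frac12(\sigma/s)^{1/k}$, $w=cs$ is feasible and has $|Kw|\asymp\varepsilon$. ∎

## Appendix E. Proof of Theorem 3

**Assumption 1.** Put $M=A_h+\Lambda+k_PB_GB_G^\top$. Its symmetric part is uniformly positive definite on $\Theta$. For small $\tau$, the matrix $\mathcal A=I-\tau V^{-1}M$ therefore has norm at most some $\rho\in(0,1)$ in the $V$-weighted norm, uniformly on a neighborhood of $\Theta$.

The dynamics are $T_{t+1}=\mathcal A(\theta_t)T_t+\mathcal D(u_t,\theta_t)$, with $\mathcal A$ and $\mathcal D$ affine. Hence

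$$
Y(\mathbf u_t,\boldsymbol\theta_t)=\sum_{j\ge1}\mathcal A(\theta_{t-1})\cdots\mathcal A(\theta_{t-j+1})\,\mathcal D(u_{t-j},\theta_{t-j}).
$$

In directions of unit $|\cdot|_\gamma$-norm, the derivatives of the $j$th term up to order three are bounded by $Cj^3\rho^j\gamma^{-3j}$. These bounds are summable when $\rho<\gamma^3<1$.

**Assumption 2.** Smoothness was shown in Section 2.2, and the optimum is interior by the choice of $U$. At $\Lambda=0$ and fixed flows, $u^\star$ is linear in $d$. If it were constant on the box of loads, it would vanish. Then $T^\star=-M^{-1}B_Ld$ would be strictly negative, since $M^{-1}>0$. This contradicts $f^\top T^\star=0$.

**Assumption 3.** Here $G_j=\mathcal A^{j-1}\tau V^{-1}B_G$, so

$$
\mathcal A\,[G_1\ \cdots\ G_{n_T}]=[G_2\ \cdots\ G_{n_T+1}].
$$

The local feedback and Euler discretization preserve controllability. By compactness, $[G_1\ \cdots\ G_{n_T}]$ has a uniformly bounded right inverse. With $H=n_T+1$, it follows that

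$$
\|\mathcal A(\theta)-\mathcal A(\theta')\|\le C\|G(u,\theta)-G(u,\theta')\|.
$$

The off-diagonal entries of $A_h+\Lambda$ give the flows, and its row sums give the losses. The identity $B_Ld=T_a\Lambda\mathbf 1+B_Gu-Mg$ gives the loads. Each recovery is Lipschitz, which proves Assumption 3. Controllability is used only in this step.

**(a)** With $h=u-k_PB_G^\top y$, take the optimality error of [1]:

$$
e(u,y)=\big((F_ih_i-F_{i+1}h_{i+1})_{i<m},\ f^\top y\big).
$$

By Section 2.2, the affine map $u\mapsto e(u,g(u,\theta))$ from $\mathbb R^m$ to itself has the unique zero $u^\star(\theta)$. Its Jacobian is therefore nonsingular. So $e$ is an embedding, and Theorem 2(a) applies.

**(b)** For a direction $w=(\dot\Lambda,\dot d)$,

$$
Sw=-M^{-1}\big[\dot\Lambda(T^\star-T_a\mathbf 1)+B_L\dot d\big]. \tag{E.1}
$$

The two terms in brackets have disjoint supports, and $T_j^\star\ne T_a$ for $j\in\mathcal J$. Thus $S$ is injective on $\Theta$. Compactness gives (11), and Theorem 2(a) applies.

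**(c)** Fix a lossless parameter with the flow in the hypothesis. At this point $\pi=\mathbf 1$, $\ell=0$ and $\mu>0$. Consider the direction $w$ with

$$
\dot\lambda_j=1,\qquad \dot d_j=-(T_j^\star-T_a),
$$

and all other components zero. Equation (E.1) gives $Sw=0$.

Suppose that $Kw=0$ as well. Then $\dot T^\star=\partial_ug\,Kw+Sw=0$, and hence $\dot h^\star=0$. Differentiating (4) shows that $\dot\pi_1=\dot\pi_2$.

On the other hand, differentiating (3) gives

$$
\dot\pi^\top A_h+\mathbf e_j^\top=\dot\ell f^\top.
$$

Multiplying on the right by $\mathbf 1$ gives $\dot\ell=1/(f^\top\mathbf 1)$. Multiplying by the vector $z$ of (13) gives

$$
\dot\pi_1-\dot\pi_2=\frac{f^\top z}{f^\top\mathbf 1}\ne0.
$$

This is a contradiction, so $w$ is a hidden direction and Theorem 2(b) applies.

The lower estimates of $\Omega$ and the lower bound in Theorem 1 use only Assumptions 1–2. They therefore hold for $\mathcal E^\star_{\rm av}$ without controllability. ∎
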